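\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\ts}[1]{^{(#1)}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\title{Why Do Noisy Recurrent Networks Forget?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Zhao et al.\ (2020) asserts that a recurrent network process obeying a linear growth bound is geometrically ergodic and has short memory. Its statement adds noise to the output only, whereas its proof assumes noise in every coordinate. Read literally, the statement is false. We prove in full the version that the proof addresses, without quoting any ergodic theorem. The argument subtracts one fixed measure from every row of the transition kernel, after which a single inequality shows that the remainder is a contraction. It also shortens the Hairer--Mattingly and Ca\~nizo--Mischler proofs of Harris' theorem. For output noise, we give the exact extra condition under which geometric ergodicity holds uniformly on bounded sets.
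\end{abstract}

\section{Introduction}

A recurrent network that is fed its own noisy output generates a time series, and the autocovariances of that series measure how long the network remembers. \citet[Theorem 1]{zhao} state that the series is geometrically ergodic, with short memory, whenever the update map satisfies $\norm{\M(x)}\le a\norm{x}+b$ with $a<1$. They check the hypotheses of Tweedie's drift criterion, so most of the work is done by the general theory of irreducible Markov chains.

How much of that theory is needed? It turns out that Banach's fixed point theorem is enough. Let $P$ be the transition kernel, and let $\nu$ be a measure lying below $P(x,\cdot)$ for $x$ in a large ball. We subtract $\nu$ from $P(x,\cdot)$ for \emph{all} $x$, including those for which the difference $K(x,\cdot)$ is not positive. Inside the ball, the subtraction lowers a weighted norm by a constant. Outside, it raises the norm by at most the same constant, and the factor $a<1$ absorbs the increase. So $K$ is a contraction, and on probability measures $P$ is just the affine map $\mu\mapsto\mu K+\nu$.

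One correction is unavoidable. The model in \citet{zhao} has noise vector $(\varepsilon\ts{t},0)$, but their proof gives this vector a positive density on the whole state space. Without that property the theorem fails, already for an RNN with one hidden unit. We therefore do not prove the literal statement, and we treat the two kinds of noise separately.

This note contributes the following.
\begin{itemize}
\item A proof of Harris' theorem from one inequality at one state (Lemma~\ref{lem:key}).
\item A self-contained proof of the theorem of Zhao et al.\ under the hypotheses their proof uses (Theorem~\ref{thm:full}). It needs no continuity of $\M$. It includes the strict positivity of the autocovariance sum, which their definition of short memory requires and their proof omits.
\item For output noise, a counterexample to the literal statement and a corrected statement (Proposition~\ref{prop:false} and Theorem~\ref{thm:out}).
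\end{itemize}

\subsection{Related Work}

\textbf{Nonlinear autoregressions and networks}
Geometric ergodicity under growth conditions is classical; see \citet{bl}, \citet{cp} and, for feed-forward networks, \citet{tlh}. What we offer for Theorem~\ref{thm:full} is a simpler proof of a result of this known type. \citet{goswami} carry the analysis of Zhao et al.\ over to echo state networks, in a model that allows noise in the hidden state.

\medskip\noindent\textbf{Short proofs of Harris' theorem}
The traditional route goes through return times and renewal theory \citep{mt}. \citet{hm} replaced it by a contraction in a weighted total variation norm. We borrow their idea of tuning the ratio between the constant and the Lyapunov function in the weight, and Lemma~\ref{lem:key} is their theorem. The simplest earlier proofs known to us are theirs, the two proofs of \citet{cm}, and the contraction coefficient argument presented by \citet{ado}. Section~\ref{sec:compare} compares them with ours. Recently, \citet{bk} gave a direct argument for the special case $a=0$, and \citet{attali} applied the Hairer--Mattingly theorem to a power of the kernel, as we do for Theorem~\ref{thm:out}.

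\medskip\noindent\textbf{Residual kernels}
Subtracting a measure that lies below every row is Doeblin's argument. When $\nu$ lies below the rows only on a set $S$, the usual device is the nonnegative kernel $P(x,\cdot)-1_S(x)\nu$ \citep{nummelin,hl20,hl23}. The part removed from $\mu P$ is then $\mu(S)\nu$. It depends on $\mu$, so convergence of $P^n$ takes a further argument. Giving up nonnegativity removes this dependence. Rank-one subtraction is familiar from matrix deflation, but we have not seen Harris' theorem proved this way.

\section{Memory of Noisy Recurrent Networks}

\subsection{Background}

For a kernel $P$, a signed measure $\mu$ and a function $\phi$, write
\[
\mu\phi=\int\phi\,d\mu,\qquad P\phi(x)=\int\phi(z)P(x,dz),\qquad \mu P=\int P(x,\cdot)\,\mu(dx).
\]
For a weight $\psi$ bounded below by a positive constant, put
\[
\norm{\mu}_\psi=\int\psi\,d|\mu|=\sup_{|\phi|\le\psi}|\mu\phi|.
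\]
The weight $1$ gives the total variation norm $\norm{\cdot}_{\rm TV}$. The measures of finite $\psi$-norm form a Banach space, since multiplication by $\psi$ maps them isometrically onto the finite signed measures. The probability measures among them form a closed subset.

The two properties of interest are defined as in \citet{zhao}.

\begin{definition}\label{def:mem}
A stationary real process with autocovariances $\gamma(k)$ has short memory if $0<\sum_{k\in\mathbb Z}\gamma(k)<\infty$, and long memory if the sum is $+\infty$. Vector processes are examined coordinate by coordinate.
\end{definition}

\begin{definition}\label{def:erg}
A Markov chain with kernel $P$ is geometrically ergodic if, for some probability measure $\pi$ and some $0<\rho<1$, we have $\rho^{-n}\norm{P^n(x,\cdot)-\pi}_{\rm TV}\to0$ at every state $x$.
\end{definition}

\subsection{Two Network Processes}

Collect the output $y\ts{t}\in\R^p$ and the hidden state $s\ts{t}\in\R^q$ into $Y\ts{t}\in\R^r$, where $r=p+q$. The process is
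\begin{equation}\label{eq:model}
Y\ts{t}=\M(Y\ts{t-1})+e\ts{t},
\end{equation}
where $\M$ is Borel measurable and the $e\ts{t}$ are i.i.d.\ and independent of the initial state. Let $P$ be its kernel. Fix any norm on $\R^r$, and set $V(x)=\norm{x}$. We distinguish two cases.
\begin{itemize}
\item \emph{Full noise:} $e\ts{t}=\varepsilon\ts{t}\in\R^r$. This is the setting of the proof in \citet[Appendix A.1]{zhao}, where $P(x,\cdot)$ has a positive density on $\R^r$.
\item \emph{Output noise:} $e\ts{t}=(\varepsilon\ts{t},0)$ with $\varepsilon\ts{t}\in\R^p$. This is the setting of their statement.
\end{itemize}
The basic example with output noise is the RNN process, with hidden state $h\ts{t}$:
\begin{equation}\label{eq:rnn}
h\ts{t}=\sigma(W_{hh}h\ts{t-1}+W_{hy}y\ts{t-1}+b_h),\qquad
y\ts{t}=g(W_{zh}h\ts{t}+b_z)+\varepsilon\ts{t}.
\end{equation}

\subsection{Memory under Full Noise}

The assumptions are those of Zhao et al.

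\begin{ass}\label{ass:noise}
The vector $\varepsilon\ts{t}$ has a continuous, strictly positive density $f$, and a finite moment of some order $\kappa\ge2$.
\end{ass}

\begin{ass}\label{ass:growth}
There are constants $0<a<1$ and $b$ with $\norm{\M(x)}\le a\norm{x}+b$ for all $x$.
\end{ass}

\begin{thm}\label{thm:full}
Let process \eqref{eq:model} have full noise and satisfy Assumptions \ref{ass:noise} and \ref{ass:growth}. Then it has a unique invariant probability measure $\pi$, and for some $C<\infty$ and $0<\rho<1$,
\begin{equation}\label{eq:rate}
\norm{P^n(x,\cdot)-\pi}_{1+V}\le C\rho^n(1+V(x))\qquad\text{for all $x$ and all $n\ge0$}.
\end{equation}
In particular, it is geometrically ergodic. Every coordinate of the stationary process has $\gamma(k)=O(\rho^{|k|})$ and has short memory.
\end{thm}

All proofs are in the appendix. Sections \ref{app:key} and \ref{app:full} contain the entire proof of Theorem~\ref{thm:full}.

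\subsection{Memory under Output Noise}

The next result contradicts the literal statements of Theorem 1 and Corollary 1 in \citet{zhao}.

\begin{prop}\label{prop:false}
There is an RNN process \eqref{eq:rnn} with $p=q=1$ and $g=\sigma=\tanh$ that satisfies Assumptions \ref{ass:noise} and \ref{ass:growth}, is not geometrically ergodic, and has a stationary solution whose output has long memory.
\end{prop}

The growth bound keeps the state from escaping, but it does not make different initial states mix. Condition (a) below supplies the mixing. Put $c=b+E\norm{e\ts{1}}$.

\begin{thm}\label{thm:out}
Let process \eqref{eq:model} have output noise and satisfy Assumptions \ref{ass:noise} and \ref{ass:growth}. The following are equivalent.
\begin{enumerate}
\item[(a)] For some $R>2c/(1-a)$, some $m\ge1$ and some nonzero measure $\nu$, we have $P^m(x,\cdot)\ge\nu$ whenever $\norm{x}\le R$.
\item[(b)] Bound \eqref{eq:rate} holds for some invariant probability measure $\pi$, some $C<\infty$ and some $0<\rho<1$.
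\item[(c)] $P^n(x,\cdot)$ converges in total variation to one probability measure, uniformly on bounded sets of $x$.
\end{enumerate}
Under these conditions, every coordinate of the stationary process has $\gamma(k)=O(\rho^{|k|})$, so none has long memory. If $\M$ is also bounded, every output coordinate has short memory.
\end{thm}

The last assertion does need an extra hypothesis. The map $\M(y,s)=(s-y,s-y)$ satisfies Assumption~\ref{ass:growth} for the norm $|y|+2|s-y|$. It gives $Y\ts{t}=(\varepsilon\ts{t}-\varepsilon\ts{t-1},-\varepsilon\ts{t-1})$ for $t\ge2$, so (a) holds, yet the output autocovariances sum to zero.

\begin{cor}\label{cor:rnn}
In \eqref{eq:rnn}, let $g$ and $\sigma$ be continuous, let $\sigma$ be bounded, and let $W_{hy}$ have rank $q$. Under Assumption~\ref{ass:noise}, the process is geometrically ergodic and its stationary output has short memory.
\end{cor}

For $p=q=1$, the rank condition says only that the input weight is nonzero.

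\section{Contraction by Subtraction}

\subsection{The Key Lemma}

Both theorems rest on the following form of Harris' theorem. Here the state space is any measurable space, and $V$ is any measurable function with values in $[0,\infty)$.

\begin{lem}\label{lem:key}
Let $P$ be a Markov kernel with $PV\le aV+c$, where $0<a<1$ and $c\ge0$. Suppose that, for some $R>2c/(1-a)$ and some nonzero finite measure $\nu$, we have $P(x,\cdot)\ge\nu$ whenever $V(x)\le R$. Then $P$ has a unique invariant probability measure $\pi$, and \eqref{eq:rate} holds for some $C<\infty$ and $0<\rho<1$.
\end{lem}

\subsection{Comparison with Earlier Proofs}\label{sec:compare}

The hypotheses of Lemma~\ref{lem:key}, including the threshold for $R$, are exactly those of \citet{hm}. Table~\ref{tab:compare} lists the steps by which each proof passes from drift and minorization to geometric decay.

\begin{table}[ht]
\centering\small
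\caption{Steps needed to obtain geometric decay.}\label{tab:compare}
\medskip
\begin{tabular}{p{0.27\textwidth}p{0.65\textwidth}}
\toprule
Proof & Steps\\
\midrule
\citet{zhao} & Irreducibility and the Feller property; quoted theorems on small sets and drift.\\[3pt]
\citet{hm} & An auxiliary metric; a lemma identifying its Lipschitz seminorm; estimates for pairs of states in two regimes.\\[3pt]
\citet{ado} & The weighted Dobrushin coefficient; its estimation over pairs of states with a rescaled weight.\\[3pt]
\citet{cm}, shorter proof & A local coupling lemma, from the Jordan decomposition and Markov's inequality; coupled recursions for two norms; the eigenvalues of a $2\times2$ matrix.\\[3pt]
This note & Inequality \eqref{eq:key}, for one state and one norm.\\
\bottomrule
\end{tabular}
\end{table}

The earlier short proofs obtain cancellation between two evolving distributions, so they must arrange for both to put mass on $\{V\le R\}$. We compare each row of $P$ with the fixed measure $\nu$, and that step disappears. We make no claim of a better numerical rate.

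\section{Conclusion}

With noise in every coordinate, a network obeying the growth bound forgets because its law evolves by an affine contraction. With output noise alone, the growth bound is insufficient, and a minorization condition must be added. We have verified that condition for RNNs with bounded activation and an input matrix of full row rank, which forces $q\le p$. We leave aside wider RNNs and LSTMs, where the noise needs several steps to spread through the hidden state. Theorem~\ref{thm:out} also does not cover chains that converge pointwise but not uniformly on bounded sets.

\appendix
\section{Detailed Proofs}

\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}

\begin{proof}
Fix $\theta$ with $c<\theta<(1-a)R/2$. We may assume $\nu V<\theta$, after restricting $\nu$ to a sublevel set of $V$ of positive measure and scaling it down. Choose $L>0$ so that the weight $\psi=V+L$ has $\nu\psi=\theta$, and define
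\[
K(x,\cdot)=P(x,\cdot)-\nu\qquad\text{for every }x.
\]
If $V(x)\le R$, this measure is nonnegative, and its $\psi$-norm is $P\psi(x)-\theta$. If $V(x)>R$, its $\psi$-norm is at most $P\psi(x)+\theta$. In either case,
\begin{equation}\label{eq:key}
\norm{K(x,\cdot)}_\psi
\le P\psi(x)-\theta+\frac{2\theta}{R}V(x)
\le\Big(a+\frac{2\theta}{R}\Big)V(x)+L-(\theta-c)
\le\rho\,\psi(x),
\end{equation}
where $\rho=\max\{a+2\theta/R,\ 1-(\theta-c)/L\}<1$. Integrating gives $\norm{\mu K}_\psi\le\rho\norm{\mu}_\psi$ for every signed measure $\mu$ of finite norm.

For a probability measure $\mu$ we have $\mu P=\mu K+\nu$. Hence $\mu\mapsto\mu P$ is a $\rho$-contraction of the complete metric space of probability measures with finite $\psi$-norm. Its fixed point $\pi$ satisfies
\[
\norm{P^n(x,\cdot)-\pi}_\psi\le\rho^n\norm{\delta_x-\pi}_\psi\le\rho^n(\psi(x)+\pi\psi).
\]
This gives \eqref{eq:rate}, because $\psi$ and $1+V$ are within constant factors of each other. Any invariant probability measure $\pi'$ has $\pi'(A)=\int P^n(x,A)\,\pi'(dx)\to\pi(A)$, so $\pi'=\pi$.
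\end{proof}

\subsection{Proof of Theorem \ref{thm:full}}\label{app:full}

\begin{proof}
\emph{(1) Ergodicity.} The triangle inequality gives $PV\le aV+c$ with $c=b+E\norm{e\ts{1}}$. Fix $R>2c/(1-a)$. For $\norm{x}\le R$ and $\norm{z}\le1$, the transition density satisfies
\[
f(z-\M(x))\ge\delta:=\min\{f(w):\norm{w}\le1+aR+b\}>0.
\]
So Lemma~\ref{lem:key} applies, with $\nu$ equal to $\delta$ times Lebesgue measure on the unit ball. It gives $\pi$ and \eqref{eq:rate}, and Definition~\ref{def:erg} holds with any rate in $(\rho,1)$.

\medskip\noindent
\emph{(2) Decay of autocovariances.} Start the chain at $0$. By Minkowski's inequality and induction,
\[
(E\norm{Y\ts{n}}^2)^{1/2}\le H:=\frac{b+(E\norm{e\ts{1}}^2)^{1/2}}{1-a}.
\]
Convergence in total variation gives $\pi(\min\{V^2,N\})\le H^2$ for every $N$, and so $\pi(V^2)\le H^2$.

Fix a coordinate $i$ and let $\phi(x)=x_i-\int z_i\,\pi(dz)$. Then $\pi\phi=0$, and $|\phi|$ is at most a multiple of $1+V$. By \eqref{eq:rate}, $|P^k\phi|\le C'\rho^k(1+V)$ for a constant $C'$. Since $1+V\in L^2(\pi)$, we obtain
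\[
\gamma(-k)=\gamma(k)=\pi(\phi\,P^k\phi)=O(\rho^k),\qquad k\ge0.
\]

\medskip\noindent
\emph{(3) Positivity of the sum.} We derive the standard variance formula from the Poisson equation \citep[cf.][Chapter 17]{mt}. The function $u=\sum_{k\ge0}P^k\phi$ is bounded in absolute value by a multiple of $1+V$, and $u-Pu=\phi$. By dominated convergence and the invariance of $\pi$,
\begin{equation}\label{eq:var}
\sum_{k\in\mathbb Z}\gamma(k)=\pi(2\phi u-\phi^2)=\pi\big(u^2-(Pu)^2\big)
=\int\operatorname{Var}\big[u(\M(x)+e\ts{1})\big]\,\pi(dx).
\end{equation}
If this is zero, the variance vanishes for some $x$. As $f>0$, the function $u$ then equals a constant Lebesgue-almost everywhere. Every row of $P$ has a density, so $Pu$ equals the same constant. Thus $\phi=u-Pu=0$ Lebesgue-almost everywhere, which is impossible for a nonconstant affine function.
\end{proof}

\subsection{Proof of Proposition \ref{prop:false}}

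\begin{proof}
Take standard normal noise and
\[
h\ts{t}=\tanh(2h\ts{t-1}),\qquad y\ts{t}=\tanh(h\ts{t})+\varepsilon\ts{t}.
\]
The map $\M$ is bounded, so both assumptions hold. The function $\tanh(2h)-h$ is positive for small $h>0$ and negative at $1$, so it has a zero $h_*>0$. The chain never leaves either of the lines $\{h=h_*\}$ and $\{h=-h_*\}$. Laws started on different lines are mutually singular at all times, so they have no common limit in total variation.

Now let $\xi$ be a uniform random sign independent of the noise, and set $h\ts{t}=\xi h_*$ for all $t$. This defines a stationary solution. Its output has $\gamma(k)=\tanh^2(h_*)>0$ for every $k\ne0$, so the autocovariances sum to $+\infty$.
\end{proof}

Ergodicity can also fail when the network reads its input. Take $p=1$, $q=2$ and $h_i\ts{t}=\tanh(wh_i\ts{t-1}+y\ts{t-1})$ for $i=1,2$, with any $w>0$. The sign of $h_1\ts{t}-h_2\ts{t}$ never changes, so there are again two disjoint absorbing sets.

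\subsection{Proof of Theorem \ref{thm:out}}

\begin{proof}
(a)$\Rightarrow$(b). Iterating $PV\le aV+c$ gives $P^jV\le a^jV+c_j$, where $c_j=c(1-a^j)/(1-a)$. Since $2c_m/(1-a^m)=2c/(1-a)<R$, Lemma~\ref{lem:key} applies to $P^m$. Let $\pi$ be its unique invariant probability measure. Then $\pi P$ is also invariant for $P^m$, so $\pi P=\pi$. Each $P^j$ increases the $(1+V)$-norm by a factor of at most $1+c/(1-a)$. Writing $n=km+j$ with $0\le j<m$ yields \eqref{eq:rate}, with the $m$th root of the rate for $P^m$.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). This converse is the only place where we quote Markov chain theory, and no other result depends on it. Call a set $S$ accessible if $\sum_{n\ge1}P^n(x,S)>0$ for all $x$. We use the existence of small sets \citep[Theorem 5.2.2]{mt}: if some probability measure on $\R^r$ has the property that all its sets of positive measure are accessible, then there are an accessible set $S$, an integer $l\ge1$ and a nonzero measure $\nu_0$ with $P^l(x,\cdot)\ge\nu_0$ for all $x\in S$.

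The limit $\pi$ in (c) has this property and is invariant. Therefore $\pi(S)=\sum_{n\ge1}2^{-n}\int P^n(x,S)\,\pi(dx)>0$. Given any $R$, choose $n$ so that $P^n(x,S)\ge\pi(S)/2$ for $\norm{x}\le R$. On that ball, $P^{n+l}(x,\cdot)\ge\frac12\pi(S)\nu_0$.

For the assertions on memory, note that step (2) of Section~\ref{app:full} and identity \eqref{eq:var} use only \eqref{eq:rate}, Assumption~\ref{ass:growth} and the second moment of the noise. They therefore remain valid. If $\M$ is bounded, so is $PV$, and hence so is $Pu$. For an output coordinate $i$, the identity $u=\phi+Pu$ then shows that $u(\M(x)+e\ts{1})-\varepsilon_i\ts{1}$ is bounded. Since $\varepsilon_i\ts{1}$ has unbounded support, every variance in \eqref{eq:var} is positive.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rnn}}

\begin{proof}
Write $\M(x)=F(Bx)$, where $B=(W_{hy},W_{hh})$ and $F$ is bounded and continuous. Then $\M$ is bounded, and Assumption~\ref{ass:growth} holds. Let $D$ be a right inverse of $W_{hy}$. Starting from $x$, we have
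\[
Y\ts{2}=F(W_{hy}Z_x)+e\ts{2},\qquad Z_x=\varepsilon\ts{1}+DB\M(x).
\]
The shift $DB\M(x)$ is bounded in $x$. As in step (1) of Section~\ref{app:full}, the laws of all the $Z_x$ therefore dominate one nonzero measure $\nu_0$. Hence, for every $x$ and every Borel set $A$,
\[
P^2(x,A)\ge\int\Pr\big(F(W_{hy}z)+e\ts{2}\in A\big)\,\nu_0(dz).
\]
The right side is a nonzero measure that does not depend on $x$. Condition (a) of Theorem~\ref{thm:out} holds, and both conclusions follow.
\end{proof}

\end{document}
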